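# Stability of near-optimal discounted control with few input values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planning and reinforcement learning algorithms often minimize a discounted cost approximately, over a finite set of input values. We study how large this set must be for the closed loop to bring every state of norm at most Δ into the ball of radius δ and keep it there. Let M be the product of the moduli of the unstable eigenvalues of the linearized system, and let r be the largest geometric multiplicity of an eigenvalue of modulus at least one (r = 1 for single-input systems, and generically). For stabilizable linear systems and quadratic-type stage costs with an arbitrarily small dead zone, we prove that $80^rM$ suitably chosen values suffice for all discount factors close enough to one. This bound is independent of δ, Δ and the state dimension, and at least M values are necessary. For asymptotically controllable nonlinear systems with a stabilizable, hyperbolic linearization, no dead zone is needed. In that case $K_\Delta+4\cdot16^rM^2$ values, chosen according to a discount factor close enough to one, suffice, where $K_\Delta$ is independent of δ and vanishes for small Δ.

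## I. INTRODUCTION

Many algorithms for discounted optimal control require the input to take finitely many values. The number of values largely determines their complexity: in optimistic planning, for instance, it is the branching factor of the search tree [3]. The usual way to preserve the properties of the original problem is to refine the discretization, see e.g. [6]. The number of values then grows with the required accuracy, with the operating region and with the input dimension.

A basic question is how many values are needed for stability. Postoyan, Buşoniu, Nešić and Daafouz [1] proved that discounted optimal control is semiglobally practically stabilizing as the discount factor γ tends to one, under controllability and detectability conditions. They asked for guarantees that also cover near-optimality and discretized inputs. Near-optimality was treated in [2], [5], and finite input sets in [4], under the assumption that the system is suitably controllable with the available inputs. Discretization can destroy this property. For an unstable linear system with finitely many input values, the undiscounted cost with a positive definite quadratic state penalty is infinite at almost every state.

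The literature on quantized control gives partial answers. The data-rate theorem requires at least M symbols per step [7], [8]. The schemes that approach this limit change the meaning of the symbols over time, so they do not bound the number of input values. With fixed values, a truncated logarithmic quantizer [9] needs a number of levels that grows like log(Δ/δ). For scalar linear systems, the chaotic strategy of [10] removes this growth for almost every initial state.

In dimension n, the invariant hypercubes of [11] involve the sum of the moduli of the coefficients of the characteristic polynomial, which can be exponentially larger than M. For expanding controllable single-input systems, two values keep some open set of states bounded when $M\le2^{1/n}$ [12]. Finite input sets with dense reachable sets are constructed in [13] for linear systems. We are not aware of a bound for stabilization that is independent of both the accuracy and the dimension, even when no optimality is required.

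Our main result, Theorem 1, gives such a bound. For a stabilizable linear system and a quadratic-type cost with a small dead zone, there are at most $80^rM$ values with which all sufficiently near-optimal solutions are practically stable, from every initial state in the prescribed ball, when γ is close to one. For single-input systems, the minimal number of values thus lies between M and 80M. The upper bound extends to nonlinear systems near the equilibrium, for any fixed ratio Δ/δ.

Theorem 2 is semiglobal and leaves the cost unchanged. It shows that the number of values remains bounded as δ → 0 for every asymptotically controllable nonlinear system with a stabilizable, hyperbolic linearization. There the local part of the bound is quadratic in M, and the values depend on γ. In both theorems we count input values only. The regions in which a given value is applied are left to the optimization and may be complicated.

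The Lyapunov argument follows [1]. Independence of the dimension comes from a rounding lemma, which adapts the proof of the Komlós conjecture by Guo, Fang and Lu [14] and its simplification by Karingula and Lovett [15].

Sections II and III give the notation and the problem. The input sets are constructed in Section IV and applied to the discounted problem in Section V. Section VI contains the semiglobal nonlinear result, Section VII the lower bound, and Section VIII concludes. The rounding lemma is proved in the Appendix.

## II. PRELIMINARIES

The Euclidean norm is denoted by $|\cdot|$, the induced matrix norm by $\|\cdot\|$, and the closed unit ball by $\mathbb B$. The cardinality of a set U is $\#U$. For sets S, S′ and a scalar t, we write $S+S':=\{s+s':s\in S,\ s'\in S'\}$ and $tS:=\{ts:s\in S\}$.

Let $A\in\mathbb R^{n\times n}$ have eigenvalues $\lambda_1,\dots,\lambda_n$, repeated according to algebraic multiplicity. We define
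$$M:=\prod_{i=1}^n\max\{1,|\lambda_i|\},\qquad r:=\max\Big\{1,\ \max_{|\lambda|\ge1}\dim_{\mathbb C}\ker(\lambda I-A)\Big\},\qquad K:=4^rM .$$
By the Hautus test, (A, B) is stabilizable if and only if $\xi B\ne0$ for every left eigenvector ξ whose eigenvalue has modulus at least one. In that case, r does not exceed the number of inputs.

## III. PROBLEM STATEMENT

Consider the system
$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m, \tag{1}$$
with a stage cost $\ell:\mathbb R^n\times\mathbb R^m\to\mathbb R$.

**Assumption 1:** The map f is continuous, continuously differentiable near (0,0), and f(0,0) = 0. The pair $(A,B):=(\partial_xf(0,0),\partial_uf(0,0))$ is stabilizable.

**Assumption 2:** There exist $a_1,a_2>0$ such that, for all (x,u),
$$a_1\min\{|x|^2,1\}\le\ell(x,u)\le a_2(|x|^2+|u|^2).$$

Assumption 2 covers quadratic costs that are positive definite in the state, as well as their saturated versions. Given ν ≥ 0, let $\ell_\nu:=\max\{\ell-\nu,0\}$. A positive ν creates a dead zone around the origin, while ν = 0 gives the original cost.

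For a finite, non-empty set $U\subset\mathbb R^m$ and γ ∈ (0,1), the optimal value function is
$$V(x):=\inf\Big\{\sum_{k=0}^\infty\gamma^k\ell_\nu(x_k,u_k)\ :\ x_0=x,\ u_k\in U\Big\}\in[0,\infty].$$
A solution to (1) with inputs in U is called *ε-optimal* if
$$\ell_\nu(x_k,u_k)+\gamma V(x_{k+1})\le V(x_k)+\varepsilon\qquad\forall k\ge0. \tag{2}$$
By the Bellman equation, such solutions exist from every state. Condition (2) holds whenever the controller applies, at each step, the first element of a sequence whose cost is within ε of the optimum.

**Definition 1:** Let 0 < δ ≤ Δ. A family of solutions is *(δ,Δ)-stable* if there exist $\delta_0>0$ and N ≥ 0 such that every member satisfies the following.

(i) If $|x_0|\le\delta_0$, then $|x_k|\le\delta$ for all k ≥ 0.

(ii) If $|x_0|\le\Delta$, then $|x_k|\le\delta$ for all k ≥ N.

Our objective is to make the ε-optimal solutions (δ,Δ)-stable with $\#U$ as small as possible. The scalar system used as an example in [1] shows what can be expected.

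**Example 1:** Let $x_{k+1}=2x_k+u_k$ and δ < Δ. Definition 1 requires an input of modulus larger than Δ and two inputs in [−3δ, 3δ]. An equally spaced grid therefore needs on the order of Δ/δ points.

Yet the nine values $\{0,\pm\Delta\}+\{0,\pm\delta\}$ suffice to steer the state. Write $x_0=y_0+z_0$, where $y_0\in(-\Delta,\Delta)$ is a dyadic multiple of Δ and $|z_0|\le\delta$. The input $-\Delta\operatorname{sign}(y_k)$ brings y to zero in finitely many steps, the input $-\delta\operatorname{sign}(z_k)$ keeps $|z_k|\le\delta$, and we apply their sum.

Definition 1 is weaker than the estimate $|x_k|\le\max\{\beta(|x_0|,k),\delta\}$ of [1], in which the class-$\mathcal{KL}$ function β is independent of δ. That estimate is impossible with a bounded number of values. In Example 1 it requires, for every s ∈ (δ,Δ], an input with $s<|u|\le3\beta(s,0)$, and the number of disjoint ranges of this form is unbounded as δ → 0.

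## IV. INPUT SETS FOR THE LINEARIZED SYSTEM

This section concerns the system
$$x_{k+1}=Ax_k+Bu_k. \tag{3}$$
We first reduce the number of inputs to r. For each eigenvalue λ with |λ| ≥ 1, let the rows of $\Xi_\lambda$ form a basis of its left eigenspace. Under Assumption 1, $\Xi_\lambda B$ has full row rank and at most r rows. Hence $\Xi_\lambda BG$ has full row rank for all $G\in\mathbb R^{m\times r}$ outside a proper algebraic set, and (A, BG) is stabilizable for some G. Input sets for (A, BG) are mapped by G to input sets for (A, B). We may therefore assume m = r in the two proofs below.

The first proposition keeps the state bounded, with a robustness margin.

**Proposition 1:** Under Assumption 1, there exist a compact set $\Omega\supseteq\mathbb B$ and a finite set $D=-D\subset\mathbb R^m$, with $\#D\le K$ and $\#(D+D+D)\le3^rK$, such that
$$\forall x\in\Omega\quad\exists d\in D:\qquad Ax+Bd+\mathbb B\subseteq\Omega. \tag{4}$$

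**Proof.** In Steps 1–3, we suppose that B = b has one column and that (A, b) is controllable.

*Step 1: a linear feedback.* We reflect the unstable poles, as in minimum-power stabilization [17]. Since π/4 < 0.79, we can choose τ ∈ (0,1) and L > 0 such that
$$(\pi/4)^2\tau^{-2n}+(\pi/(2L))^2\le0.79^2. \tag{5}$$
Choose F so that $A_c:=A+bF$ keeps the eigenvalues of A with |λ| < 1 and replaces each other eigenvalue λ by $\tau^2/\bar\lambda$. Let $h_0:=1$, $h_j:=FA_c^{j-1}b$ for j ≥ 1, and $h_j:=0$ for j < 0. Then
$$\sum_{j\ge0}h_jz^{-j}=\frac{\det(zI-A)}{\det(zI-A_c)}=\prod_{|\lambda_i|\ge1}\frac{z-\lambda_i}{z-\tau^2/\bar\lambda_i}.$$
The poles of the product lie in |z| < τ, and its i-th factor has constant modulus $|\lambda_i|/\tau$ on |z| = τ. Parseval's identity on this circle gives
$$\sum_jh_j^2\le\sum_jh_j^2\tau^{-2j}\le M^2\tau^{-2n}. \tag{6}$$

*Step 2: rounding.* Let $Q:=\lfloor4M\rfloor$ and $D_0:=\{j-\frac{Q-1}2:j=0,\dots,Q-1\}$. Consider the perturbed system $x_{k+1}=Ax_k+bu_k+w_k$ with $|x_0|,|w_k|\le\omega$. Writing $e_k:=u_k-Fx_k$, we have
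$$x_k=p_k+\sum_{j<k}A_c^{k-1-j}be_j,\qquad u_k=Fp_k+\sum_{j\le k}h_{k-j}e_j, \tag{7}$$
where $p_k$ is the response of $A_c$ to $x_0$ and w. Thus $|p_k|\le\omega\sum_{j\ge0}\|A_c^j\|$. Since Q + 1 > 4M, we can fix ω > 0 so small that $|Fp_k|<\frac{Q+1}2-2M$ always holds.

Fix a horizon N and let $\mathcal C:=[-2M,2M]^N\times[-L,L]^N$. For 0 ≤ j < N, let $v_j\in\mathbb R^{2N}$ have first block $(h_{k-j})_{0\le k<N}$ and second block the j-th coordinate vector. As in [16], define ψ on $\mathcal C$ as the product
$$\prod_k\cos\Big(\frac{\pi z_k}{4M}\Big)\prod_k\cos\Big(\frac{\pi z'_k}{2L}\Big),$$
normalized in $L^2$, and set ψ = 0 elsewhere. This function is Lipschitz, and its partial derivatives are orthogonal in $L^2$ by symmetry. In view of (5) and (6),
$$\|\partial_{v_j}\psi\|_2^2\le\Big(\frac\pi{4M}\Big)^2\sum_ih_i^2+\Big(\frac{\pi}{2L}\Big)^2\le0.79^2 .$$
Hence $\|\psi(\cdot+tv_j)-\psi\|_2\le0.79|t|$, and $\psi^2$ has barycenter zero.

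We apply Lemma 2 of the Appendix with $\theta_k:=\frac{Q-1}2-Fx_k$, which is known at time k. It gives a causal rule for choosing $e_k\in\theta_k+\mathbb Z$ such that, for every disturbance sequence,
$$\Big|\sum_{j\le k}h_{k-j}e_j\Big|\le2M,\qquad|e_k|\le L\qquad(0\le k<N).$$
Then $u_k\in\frac{Q-1}2+\mathbb Z$, and $|u_k|<\frac{Q+1}2$ by (7). Thus $u_k\in D_0$. By (7) again, $|x_k|\le R$ for 0 ≤ k ≤ N, with R independent of N.

*Step 3: the invariant set.* Following [18], define $\Omega_0:=R\mathbb B$ and
$$\Omega_{N+1}:=\{x\in R\mathbb B:\ Ax+bd+\omega\mathbb B\subseteq\Omega_N\text{ for some }d\in D_0\}.$$
These sets are compact and nested. By induction, $\Omega_N$ consists of the states that a causal rule can keep in $R\mathbb B$ for N steps against all disturbances. Hence $\Omega_\infty:=\bigcap_N\Omega_N$ contains $\omega\mathbb B$, by Step 2. For $x\in\Omega_\infty$, one element d of the finite set $D_0$ works for infinitely many N, so $Ax+bd+\omega\mathbb B\subseteq\Omega_\infty$. Dividing $\Omega_\infty$ and $D_0$ by ω gives (4), with a symmetric, equally spaced grid of at most 4M points.

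*Step 4: several inputs.* We prove by induction on m that (4) holds for any stabilizable pair, with D a product of m symmetric, equally spaced grids and $\#D\le4^mM$. If m = 0, then A is Schur and we take $\Omega=\sum_{j\ge0}A^j\mathbb B$.

Otherwise, split off the subspace reachable from the first input. In orthonormal coordinates,
$$A=\begin{pmatrix}A_1&A_{12}\\0&A_2\end{pmatrix},\qquad B=\begin{pmatrix}b&B_{12}\\0&B_2\end{pmatrix},$$
where $(A_1,b)$ is controllable and $(A_2,B_2)$ is stabilizable. Steps 1–3 and the induction hypothesis give pairs (Ω′, D′) and (Ω″, D″) for these blocks. A block of dimension zero receives the input set {0}.

Choose t ∈ (0,1/2] such that $t|A_{12}x+B_{12}d|\le1/2$ on Ω″ × D″. Then Ω′ × tΩ″ contains $t\mathbb B$ and, with the input set D′ × tD″, it satisfies (4) with $t\mathbb B$ in place of $\mathbb B$. We divide both sets by t. The bound on $\#D$ follows because M is multiplicative over the diagonal blocks.

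Finally, the threefold sum of a grid of Q points has 3Q − 2 points, which gives $\#(D+D+D)\le3^rK$. ∎

From now on, $C_0\ge1$ denotes a bound on |(x,d)| over Ω × D.

The superposition used in Example 1 would square the number of values. The next proposition avoids this loss. One set of cardinality proportional to M brings every state of the unit ball arbitrarily close to the origin. The existence of finite input sets with dense reachable sets is due to [13], and the point here is the cardinality.

**Proposition 2:** Under Assumption 1, there exists $E\subset\mathbb R^m$ with $\#E\le(2r+1)3^rK+1$ and the following property. For any κ > 0, there exists T such that every $x\in\mathbb B$ can be steered into $\kappa\mathbb B$ in T steps of (3), with inputs in E.

**Proof.** Let $\mathbb F\subset\mathbb C$ be the countable field generated by the eigenvalues of A and the coordinates of the elements of D. Choose θ > 0 transcendental over $\mathbb F$, with $\theta\|B\|\le1$. With $g_1,\dots,g_r$ the coordinate vectors of $\mathbb R^r$, define
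$$W:=D+D+\{0,\pm\theta g_1,\dots,\pm\theta g_r\},\qquad E:=(D+W)\cup\{0\}.$$
The bound on $\#E$ follows from Proposition 1. Note that W = −W and 0 ∈ W.

Write $\mathbb R^n=X_s\oplus X$, where $X_s$ and X are the spectral subspaces of A for |λ| < 1 and |λ| ≥ 1. Let P be the projection onto X along $X_s$. A *word* is a finitely supported sequence $w=(w_j)_{j\ge0}$ in W, and its *sum* is
$$S(w):=\sum_jPA^jBw_j.$$
Words can be negated and shifted to the right, and words with disjoint supports can be added. Steps 1–3 show that the sums of words are dense in X.

*Step 1: a closed subgroup.* Let $\mathcal R_t$ be the closure of the set of sums of words supported in [t,∞), and let $\Gamma:=\bigcap_{t\ge0}\mathcal R_t$. Two elements of Γ can be approximated by sums of words with disjoint supports that start arbitrarily late. Hence Γ is a closed subgroup of X. Since $\mathcal R_t=A^t\mathcal R_0$ and A is invertible on X, we have AΓ = Γ.

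A closed subgroup of a finite-dimensional real vector space contains a largest linear subspace $X_0$, and its image in the quotient by $X_0$ is discrete [19]. Here $AX_0=X_0$. Suppose, for a contradiction, that $Y:=X/X_0\ne\{0\}$. Equip Y with a Euclidean norm, and let $\Pi:\mathbb R^n\to Y$ be P followed by the quotient map. The map induced by A on Y, still denoted by A, has no eigenvalue in the open unit disc.

*Step 2: ΠS(w) takes arbitrarily small non-zero values.* A left eigenvector of A on Y gives a complex row vector ξ ≠ 0 that vanishes on ker Π and satisfies ξA = λξ, with |λ| ≥ 1. By stabilizability, the numbers $\beta_i:=\xi Bg_i$ are not all zero. Let Λ be their span over $\mathbb F$. If θΛ ⊆ Λ held, θ would be an eigenvalue of a matrix over $\mathbb F$, contrary to its choice. So we can fix i with $\theta\beta_i\notin\Lambda$.

For $q\in\{0,1\}^N$, start (3) at the origin and apply $u_k=d_k+\theta q_kg_i$, where $d_k\in D$ is given by (4). Since $|\theta Bg_i|\le1$, the state remains in Ω. Moreover,
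$$\xi x_N\in\Lambda+\theta\beta_i\sum_{k<N}q_k\lambda^{N-1-k}.$$
The last sum belongs to $\mathbb F$. Because $\theta\beta_i\notin\Lambda$, different values of this sum give different values of $\xi x_N$, and hence of $\Pi x_N$.

The sum takes at least N + 1 values, since a finite non-empty subset of $\mathbb C$ grows strictly when it is joined with a non-zero translate of itself. We thus obtain N + 1 distinct points in the compact set ΠΩ. Two of them are arbitrarily close when N is large. The difference of the two input sequences, read backwards, is the required word.

*Step 3: contradiction.* Let $\bar c:=\max\{2,\|A\|\}$, with the norm taken on Y. We claim that, for any η > 0 and t ≥ 1, there is a word $w^t$ supported in [t,∞) such that
$$\eta\le|\Pi S(w^t)|\le\bar c\,\eta. \tag{8}$$
By Step 2, there is a word w, supported in some interval [0,p), such that $y:=\Pi S(w)\ne0$ and $|A^jy|<\eta$ for 0 ≤ j ≤ t. If $|A^jy|\ge\eta$ for some j, then shifting w by the first such j gives (8).

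Otherwise, $|A^jy|<\eta$ for all j ≥ 0. We also have $\inf_j|A^jy|>0$. Indeed, in a complex basis in which A is upper triangular, the last non-zero coordinate of y is multiplied at each step by an eigenvalue of modulus at least one. The vectors $A^{t+lp}y$, l ≥ 0, come from shifts of w with disjoint supports. Add them one by one, choosing each sign so that the inner product with the current sum is nonnegative. The squared norm increases by at least a fixed positive amount each time. The first partial sum of norm at least η has norm less than 2η, which proves the claim.

Along a subsequence t → ∞, the vectors $\Pi S(w^t)$ converge to Πx for some x ∈ X. Thus $S(w^t)=x+z_t+o(1)$ with $z_t\in X_0$. As $-z_t\in\Gamma$, we can add to $w^t$ a word, supported after it, whose sum is within 1/t of $-z_t$. This shows that x ∈ Γ, with $\eta\le|\Pi x|\le\bar c\eta$. Since η is arbitrary, ΠΓ is not discrete, a contradiction. Therefore Γ = X.

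*Step 4: steering.* Starting in $\mathbb B$ and using inputs in E, the component of the state in $X_s$ is bounded by a fixed constant. Choose T′ such that T′ zero inputs reduce any such component to norm at most κ/2. Then choose κ′ > 0 with $\|A^{T'}\|\kappa'\le\kappa/2$.

By density and compactness, there is N such that every point of −PΩ is within κ′ of the sum of a word supported in [0,N). Given $x\in\mathbb B$, use (4) to find $d_0,\dots,d_{N-1}\in D$ leading to some $\hat x\in\Omega$. Take such a word w with $|P\hat x+S(w)|\le\kappa'$. By linearity, the inputs $d_k+w_{N-1-k}\in E$ give $|Px_N|\le\kappa'$. After T′ further zero inputs, the state is in $\kappa\mathbb B$. ∎

## V. ANALYSIS OF THE DISCOUNTED PROBLEM

We use V as a Lyapunov function, as in [1]. Bounds on V over two balls are enough.

**Lemma 1:** Suppose Assumption 2 holds and γ ≥ 1/2. Let $s,\mu,V_0,V_1>0$ satisfy the following.

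(i) $\ell_\nu(x,u)\ge\mu$ whenever |x| > s.

(ii) $V\le V_0$ on $s\mathbb B$, $V\le V_1$ on $\Delta\mathbb B$, and $2(V_0+\varepsilon)\le V_1$.

(iii) $(1-\gamma)V_1+\varepsilon\le\mu/2$.

(iv) $2(V_0+\varepsilon)+\nu<a_1\min\{\delta^2,1\}$.

Then the ε-optimal solutions are (δ,Δ)-stable.

**Proof.** Let $\bar V:=2(V_0+\varepsilon)$. If $|x_k|\le s$, then (2) gives $V(x_{k+1})\le\bar V$. If $|x_k|>s$ and $V(x_k)\le V_1$, then
$$\gamma\big(V(x_{k+1})-V(x_k)\big)\le(1-\gamma)V_1-\mu+\varepsilon\le-\mu/2 .$$
It follows that the set $\{V\le\bar V\}$, which contains $s\mathbb B$, is invariant along ε-optimal solutions. Since V ≥ 0, it also follows that every such solution starting in $\Delta\mathbb B$ visits $s\mathbb B$ no later than time $2V_1/\mu$.

On the invariant set, $a_1\min\{|x|^2,1\}-\nu\le V(x)\le\bar V$, so |x| < δ by (iv). Definition 1 holds with $\delta_0=s$ and $N=2V_1/\mu$. ∎

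We can now state the main result.

**Theorem 1:** Let f(x,u) = Ax + Bu and suppose Assumptions 1–2 hold. There exists c > 0, depending only on $A,B,a_1,a_2$, with the following property. For any 0 < δ ≤ Δ and any $\nu\in(0,c\min\{\delta^2,1\}]$, there exist $\gamma^\star\in(0,1)$ and a set U with
$$\#U\le80^rM$$
such that, for every $\gamma\in(\gamma^\star,1)$, the (ν/4)-optimal solutions are (δ,Δ)-stable.

**Proof.** Define
$$s:=\sqrt{2\nu/a_1},\qquad\eta:=C_0^{-1}\sqrt{\nu/a_2},\qquad U:=\Delta E\cup sE\cup\eta D .$$
Since 0 ∈ E and K ≥ 1,
$$\#U\le\big(2(2r+1)3^r+2\big)K\le20^rK=80^rM.$$
We bound V at each of the three scales, independently of γ.

By (4), inputs in ηD can keep the state in ηΩ, where $\ell\le a_2C_0^2\eta^2=\nu$. Hence V = 0 on $\eta\mathbb B$.

Next, apply Proposition 2 with κ = η/(2s), which does not depend on ν, δ or Δ. After scaling, inputs in sE steer every $x\in s\mathbb B$ into $\frac\eta2\mathbb B$ in a fixed number of steps, with states and inputs bounded by a fixed multiple of s. Along these steps,
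$$a_2\sum_k|(x_k,u_k)|^2\le\tfrac12C_1\nu, \tag{9}$$
where $C_1>0$ depends only on $A,B,a_1,a_2$. In particular, $V\le V_0:=C_1\nu$ on $s\mathbb B$.

Finally, apply Proposition 2 with κ = η/(2Δ). Inputs in ΔE steer every $x\in\Delta\mathbb B$ into $\frac\eta2\mathbb B$ in a common finite number of steps. Choose $V_1\ge2(V_0+\nu/4)$ such that, along these steps,
$$a_2\sum_k|(x_k,u_k)|^2\le\tfrac12V_1. \tag{10}$$
Then $V\le V_1$ on $\Delta\mathbb B$.

Take $c:=a_1/(2C_1+2)$ and ε := ν/4. Then s ≤ 1, so item (i) of Lemma 1 holds with $\mu=a_1s^2-\nu=\nu$. Item (ii) has just been proved. Item (iv) holds because its left-hand side equals $(2C_1+\frac32)\nu$. Item (iii) holds for all $\gamma>\gamma^\star:=\max\{\frac12,1-\frac{\nu}{4V_1}\}$. Lemma 1 gives the result. ∎

The set U is the same for all $\gamma\in(\gamma^\star,1)$, and the optimization tolerance can be taken of order δ² for δ ≤ 1. On the other hand, Proposition 2 does not estimate the steering time, so the proof gives no explicit value of $\gamma^\star$.

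The margins kept in the proof yield a local result for nonlinear systems.

**Corollary 1:** Consider system (1) under Assumptions 1–2, and let R ≥ 1. For all sufficiently small δ > 0, the conclusion of Theorem 1 holds with Δ = Rδ and ν = cδ². The set U is δ times a fixed set.

**Proof.** Let δ ≤ 1. Divide states and inputs by δ and costs by δ². The new stage cost satisfies Assumption 2 with the same constants, and (δ,Δ,ν) becomes (1,R,c). Use the set built in the proof of Theorem 1 for these parameters.

As δ → 0, the new dynamics f(δx,δu)/δ converge to Ax + Bu uniformly on bounded sets. For small δ, the state can therefore still be kept in ηΩ, thanks to the margin in (4). The finitely many steering sequences still lead into $\eta\mathbb B$, and the left-hand sides of (9) and (10) are at most $V_0$ and $V_1$. Lemma 1 applies as before. ∎

## VI. SEMIGLOBAL STABILITY FOR NONLINEAR SYSTEMS

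We now fix Δ and let δ tend to zero for system (1), with the original stage cost.

**Assumption 3:** The following holds.

(i) A has no eigenvalue of modulus one.

(ii) From any initial state, some sequence of inputs in $\mathbb R^m$ makes the solution to (1) converge to the origin.

The next proposition is a nonlinear counterpart of the superposition in Example 1. For 0 < ζ ≤ η, let
$$U(\eta,\zeta):=(\eta D\cup\{0\})+\zeta D,\qquad\text{so that}\quad\#U(\eta,\zeta)\le2K^2 .$$

**Proposition 3:** Suppose Assumption 1 and item (i) of Assumption 3 hold. There exist $\eta_0>0$ and C ≥ 1 such that, for any $0<\zeta\le\eta\le\eta_0$ and $x\in\eta\mathbb B$, some solution to (1) from x with inputs in U(η,ζ) satisfies
$$|(x_k,u_k)|\le C\eta\quad\forall k\ge0,\qquad|(x_k,u_k)|\le C\zeta\quad\forall k\ge C\big(1+\ln(\eta/\zeta)\big).$$
When f is linear, $\eta_0$ is arbitrary.

**Proof.** Let $P_s$ and $P_u$ be the stable and unstable spectral projections of A. Define $\Phi_j:=A^{j-1}P_s$ for j ≥ 1 and $\Phi_j:=-A^{j-1}P_u$ for j ≤ 0, where inverses are taken on the unstable subspace. Choose τ ∈ (0,1) such that $C_\Phi:=\sum_{j\in\mathbb Z}\|\Phi_j\|\tau^{-|j|}<\infty$.

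Choose $\eta_0$ so that f(x,u) − Ax − Bu is Lipschitz with constant $\min\{1/C_0,1/(2C_\Phi)\}$ on the ball of radius $2C_0(1+C_\Phi)\eta_0$ in $\mathbb R^{n+m}$. This is no restriction when f is linear. All state-input pairs below lie in this ball.

*Step 1: tracking.* Let $0<\rho\le\eta$ and z ∈ ρΩ, and let d ∈ D be given by (4) at z/ρ. The difference $f(\bar x+z,\bar u+\rho d)-f(\bar x,\bar u)$ is within ρ of Az + ρBd, so it belongs to ρΩ. Thus, by adding elements of ρD to the inputs of a reference solution, we can keep the tracking error in ρΩ whenever it starts there.

Tracking the zero solution with ρ = η gives a solution $(\hat x,\hat u)$ from x, with $\hat x_k\in\eta\Omega$ and $\hat u_k\in\eta D$.

*Step 2: a reference solution that converges.* We use the standard shadowing argument, see e.g. [20]. Let N ≥ 1 be the smallest integer with $2C_\Phi C_0\eta\tau^N\le\zeta$. Set $(y_k,\bar u_k):=(\hat x_k,\hat u_k)$ for k ≤ N and $(y_k,\bar u_k):=(0,0)$ for k > N. The sequence $\bar x=y+z$ solves (1) with input $\bar u$ if and only if
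$$z_{k+1}=Az_k+p_k(z_k),\qquad p_k(z):=f(y_k+z,\bar u_k)-y_{k+1}-Az .$$
This holds in particular when
$$z_k=\sum_{j\ge0}\Phi_{k-j}\,p_j(z_j)\qquad\forall k\ge0. \tag{11}$$
We have $p_k(0)=0$ for k ≠ N, and $|p_N(0)|=|\hat x_{N+1}|\le C_0\eta$. Each $p_k$ is Lipschitz with constant $1/(2C_\Phi)$.

For the norm $\sup_k\tau^{-|k-N|}|z_k|$, convolution with Φ has norm at most $C_\Phi$. The right-hand side of (11) is therefore a contraction of the ball of radius $2C_\Phi C_0\eta$ into itself. Its fixed point satisfies $|z_k|\le2C_\Phi C_0\eta\tau^{|k-N|}$. Consequently $|\bar x_0-x|\le\zeta$, and $|(\bar x_k,\bar u_k)|\le\zeta$ for k ≥ 2N.

*Step 3: conclusion.* Since $x-\bar x_0\in\zeta\Omega$, we can track $(\bar x,\bar u)$ from x with ρ = ζ. The inputs belong to U(η,ζ). The norm $|(x_k,u_k)|$ is at most $2C_0(1+C_\Phi)\eta$ for all k, and at most $(1+C_0)\zeta$ for k ≥ 2N. As N is bounded by a constant multiple of 1 + ln(η/ζ), the result follows. ∎

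**Theorem 2:** Consider system (1) with ν = 0 and suppose Assumptions 1–3 hold. For any Δ > 0, there exists an integer $K_\Delta$ with the following property. For any δ ∈ (0,Δ], there exists $\gamma^\star\in(0,1)$ such that, for every $\gamma\in(\gamma^\star,1)$, there is a set U with
$$\#U\le K_\Delta+4\cdot16^rM^2$$
for which the (1−γ)-optimal solutions are (δ,Δ)-stable. One can take $K_\Delta=0$ when Δ is sufficiently small, and for every Δ when f is linear.

**Proof.** If $\Delta\le\eta_0$, set $U_0:=\emptyset$. Otherwise, item (ii) of Assumption 3, continuity and compactness give finitely many finite input sequences such that each $x\in\Delta\mathbb B$ is steered into $\eta_0\mathbb B$ by one of them. The cost of doing so is bounded on $\Delta\mathbb B$. Let $U_0$ be the set of their entries. In both cases, $K_\Delta:=\#U_0$ is independent of δ and γ.

Let $s:=(1-\gamma)^{1/3}$, with γ so close to one that $s\le\min\{\eta_0,1/2\}$. Define
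$$U:=U_0\cup U(\eta_0,s/C)\cup U(s,s^2).$$
Then $\#U\le K_\Delta+4K^2$, as required.

Proposition 3 with (η,ζ) = (s,s²) gives, for $x\in s\mathbb B$,
$$V(x)\le a_2C^2s^2\big\lceil C(1+\ln(1/s))\big\rceil+\frac{a_2C^2s^4}{1-\gamma}\le C_2s=:V_0 .$$
From $\Delta\mathbb B$, we first use $U_0$ and then Proposition 3 with $(\eta,\zeta)=(\eta_0,s/C)$. This reaches $s\mathbb B$ in O(1 + ln(1/s)) steps of bounded cost. Hence $V\le V_1:=C_3(1+\ln(1/s))$ on $\Delta\mathbb B$. The constants $C_2,C_3>0$ do not depend on γ or δ.

Item (i) of Lemma 1 holds with $\mu=a_1s^2$. With ε = 1 − γ = s³, we have, as s → 0,
$$V_0+\varepsilon\to0,\qquad(1-\gamma)V_1+\varepsilon=s^3(V_1+1)=o(\mu).$$
Items (ii)–(iv) therefore hold for all γ close enough to one. ∎

The proof gives an ultimate bound of order $(1-\gamma)^{1/6}$. Higher accuracy is obtained by moving the input values as γ increases, while their number remains bounded.

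## VII. LOWER BOUND ON THE NUMBER OF INPUT VALUES

The bound below is the volume argument of data-rate theory [7], [8]. We include a proof adapted to Definition 1.

**Proposition 4:** Under Assumption 1, there exists $\bar\delta>0$ with the following property. Let $\delta\le\bar\delta$ and let $U\subset\bar\delta\mathbb B$ be finite. If every state in some ball $\delta_0\mathbb B$, $\delta_0>0$, can be kept in $\delta\mathbb B$ forever with inputs in U, then $\#U\ge M$. When f is linear, $\bar\delta$ is arbitrary.

**Proof.** We may assume M > 1. Write $\mathbb R^n=X'\oplus X''$, where X′ and X″ are the spectral subspaces for |λ| > 1 and |λ| ≤ 1. Choose Euclidean norms on these subspaces and α > β > 1 such that |Az′| ≥ α|z′| and |Az″| ≤ β|z″|.

Take κ ∈ (0,1) such that 2κ ≤ α − β and $(1-\kappa)^nM>\lceil M\rceil-1$. Choose $\bar\delta$ so that, for $|u|\le\bar\delta$, the map x ↦ f(x,u) − Ax is κ-Lipschitz on $\bar\delta\mathbb B$ for the norm max{|z′|,|z″|}.

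Let $z_k$ be the difference of two solutions that lie in $\delta\mathbb B$ and have the same inputs. If $|z_k''|\le|z_k'|$, then
$$|z'_{k+1}-Az'_k|\le\kappa|z'_k|,\qquad|z''_{k+1}|\le(\beta+\kappa)|z'_k|\le|z'_{k+1}| .$$
For solutions starting in X′, these inequalities hold at every step by induction. In particular, $|A^{-1}z'_{k+1}|\ge(1-\kappa)|z'_k|$.

Fix an input sequence of length N, and consider the states in $X'\cap\delta_0\mathbb B$ that it keeps in $\delta\mathbb B$ up to time N. Let $Z_k$ be the compact set of X′-components of the corresponding solutions at time k. By the last inequality, $Z_k$ is the image of $A^{-1}Z_{k+1}$ under a $(1-\kappa)^{-1}$-Lipschitz map. Thus, for volume in X′,
$$\operatorname{vol}Z_k\le\big((1-\kappa)^nM\big)^{-1}\operatorname{vol}Z_{k+1}.$$
The volume of $Z_N$ is bounded independently of N and of the sequence, and the $(\#U)^N$ sets $Z_0$ cover $X'\cap\delta_0\mathbb B$. Letting N → ∞ gives $\#U\ge(1-\kappa)^nM$. Since $\#U$ is an integer, $\#U\ge M$. ∎

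For fixed r, the bound of Theorem 1 is therefore optimal up to a constant factor, even among controllers that do not arise from optimization. The same holds for Corollary 1 among input sets close to the origin.

## VIII. CONCLUSIONS

For stabilizable linear systems and quadratic-type costs with a small dead zone, near-optimal discounted control needs between M and $80^rM$ input values to be (δ,Δ)-stable. These bounds do not depend on the accuracy, the operating region or the state dimension. For asymptotically controllable nonlinear systems with a stabilizable, hyperbolic linearization, a number of values independent of the accuracy suffices, with no change to the cost.

We do not know whether M² can be replaced by M in Theorem 2, or whether that theorem extends to eigenvalues on the unit circle. The optimal dependence on r is also open. A quantitative version of Proposition 2 would give an explicit discount factor in Theorem 1.

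## APPENDIX

The following lemma is used in Proposition 1. The rearrangement of a density along lines is taken from [14], and the induction that preserves the barycenter is taken from [15]. Those papers choose signs. Here each coefficient must lie in a coset of $\mathbb Z$, and the cosets are revealed one at a time.

**Lemma 2:** Let $\mathcal C\subset\mathbb R^d$ be compact and convex. Let ψ ≥ 0 vanish almost everywhere outside $\mathcal C$, with $\|\psi\|_2=1$, and set $\bar z:=\int z\,\psi(z)^2dz$. Suppose $v_1,\dots,v_N\in\mathbb R^d$ satisfy
$$\|\psi(\cdot+tv_j)-\psi\|_2\le0.79\,|t|\qquad\forall t\in\mathbb R,\ j=1,\dots,N. \tag{12}$$
Then there exist functions $e_j=e_j(\theta_1,\dots,\theta_j)\in\theta_j+\mathbb Z$ such that $\bar z+\sum_je_jv_j\in\mathcal C$ for every $(\theta_1,\dots,\theta_N)\in\mathbb R^N$.

**Proof.** We use three classical facts.

(a) Symmetric decreasing rearrangement of nonnegative functions on $\mathbb R$ does not increase $L^2$ distances [21, Theorem 3.5].

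(b) It does not increase the $L^2$ norm of the derivative [21, Lemma 7.17].

(c) For any $\varphi\in H^1(\mathbb R)$ and s > 0,
$$\int\big(s^3\varphi'(t)^2+|t|\varphi(t)^2\big)dt\ge1.018\,s\int\varphi(t)^2dt .$$

To see (c), let −a = −1.01879… be the first zero of the derivative of the Airy function [22]. The operator $-d^2/dt^2+|t|$ has the positive eigenfunction Ai(|t| − a), so its lowest eigenvalue is a. Rescaling t gives the inequality.

We proceed by induction on N. For N = 0, we have $\bar z\in\mathcal C$ by convexity. If $v_N=0$, we take $e_N=\theta_N$ and apply the induction hypothesis. Otherwise, after a linear change of variables and a renormalization of ψ, we may assume that $v_N$ is the last coordinate vector. Write z = (y,t), and let $\bar y$ and $v_j'$ be the y-components of $\bar z$ and $v_j$.

For each y, let φ(y,·) be the symmetric decreasing rearrangement of ψ(y,·). Define $\psi^*(y,t):=\varphi(y,t/2)$ for t > 0 and $\psi^*(y,t):=0$ otherwise. Let
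$$\mathcal C^*:=\{(y,t_2-t_1):\ (y,t_1),(y,t_2)\in\mathcal C,\ t_1\le t_2\}.$$
This set is compact and convex. The function $\psi^*$ vanishes almost everywhere outside it, and $\|\psi^*\|_2=1$. The barycenter of $(\psi^*)^2$ is $(\bar y,\bar t)$, where
$$\bar t=2\iint|t|\,\varphi(y,t)^2\,dt\,dy .$$

Condition (12) with j = N implies that $\partial_t\psi\in L^2$, with norm at most 0.79. We apply (b) and (c) for almost every y, with s = 0.74, and integrate over y. This gives
$$\bar t/2\ge1.018\cdot0.74-0.79^2\cdot0.74^3>1/2 .$$

The rearrangement of a function of t is unchanged when that function is translated. Hence, by (a), $\psi^*$ satisfies (12) with the vectors $(v_j',0)$, j < N. The induction hypothesis provides causal choices $e_1,\dots,e_{N-1}$ such that
$$\Big(\bar y+\sum_{j<N}e_jv_j',\ \bar t\Big)\in\mathcal C^* .$$
By the definition of $\mathcal C^*$, the set of $e\in\mathbb R$ for which $\bar z+\sum_{j<N}e_jv_j+ev_N\in\mathcal C$ is a closed interval of length at least $\bar t>1$. It meets $\theta_N+\mathbb Z$, and we take $e_N$ to be the smallest point of the intersection. ∎
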